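# A lifted predictor step finds approximate Fritz John points with $O(\mu^{-3/2})$ linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-derivative SQP methods of Gould and Robinson use exact Hessians but need to solve only tractable subproblems. We ask how fast a method restricted in this way can be when the constraints are nonconvex and possibly degenerate. We assume a strictly feasible starting point and a logarithmic barrier function that is bounded below. Near the feasible set we assume bounded constraint gradients and bounded, Lipschitz continuous Hessians, with a known bound. No constraint qualification is imposed. We give a method that finds a $\mu$-approximate Fritz John point, with dual residual at most $\mu(1+\|y\|_1)$, by solving $O(\sqrt n\,\mu^{-3/2})$ positive-definite linear systems of polynomial size. The best previous bound that we know of is $O(\mu^{-7/4})$ trust-region subproblems. A variant attains the optimal, dimension-free evaluation complexity $O(\mu^{-3/2})$, with work per evaluation that is polynomial in the dimensions and independent of $\mu$. The same exponent follows for $\ell_1$-penalty functions with bounded level sets, from any starting point. The main device is a matrix variable that absorbs the curvature of the constraints and also supplies the convex model for the predictor step.

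*Keywords:* nonlinear programming; nonlinear inequality constraints; worst-case complexity; Fritz John conditions; $\ell_1$-penalty function.

## 1. Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{NP}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and no convexity is assumed. We also consider the associated penalty problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1, \tag{$\ell_1$-$\sigma$}$$

where $\sigma>0$ and $[v]^-=\min(0,v)$ componentwise. With $\mathcal L(x,y)=f(x)-y^{\rm T}c(x)$, we call $(x,y)$ a *$\mu$-approximate Fritz John point* of (NP) if

$$c(x)>0,\qquad |y_ic_i(x)-\mu|\le\tfrac12\mu\ \ (1\le i\le m),\qquad \|\nabla_x\mathcal L(x,y)\|\le\mu(1+\|y\|_1). \tag{1.1}$$

This is the basic notion of Hinder & Ye (2024), with complementarity in its centred form. When the multipliers are bounded it is an approximate Karush–Kuhn–Tucker (KKT) condition.

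Exact second derivatives lead naturally to nonconvex subproblems with inequality constraints. Even finding a KKT point of such a quadratic program is CLS-complete (Fearnley *et al.*, 2023). Gould & Robinson (2010, 2012) and Morales *et al.* (2012) avoid the need for these subproblems. They compute a *predictor* step from a strictly convex model, and then an *accelerator* step from an equality-constrained problem with the exact Hessian. Gould & Robinson (2012) show that the predictor needs no trust region. They also observe that performance then depends heavily on the choice of the convex model. This raises a quantitative question: can the convex model be chosen so that second derivatives give their full worst-case benefit?

Without constraints that benefit is known. Cubic regularization reaches $\|\nabla f\|\le\mu$ in $O(\mu^{-3/2})$ tractable iterations (Nesterov & Polyak, 2006), and no method has a better dimension-free evaluation bound (Carmon *et al.*, 2020). The same exponent is known for linear constraints (Haeser *et al.*, 2019). Dimou & O'Neill (2026) obtain it for equality constraints with linearly independent gradients, and ask about inequalities. For general constraints, evaluation bounds of this order are available if the cost of nonconvex constrained subproblems is ignored (Cartis *et al.*, 2020). When all the work is counted and no constraint qualification is assumed, the best bound that we know of is the $O(\mu^{-7/4})$ trust-region subproblems of Hinder & Ye (2024).

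The obstacle is related to the Maratos effect. To gain $\mu^{3/2}$ against a slope of size $\mu$, a step must have length $\sqrt\mu$. Curvature then perturbs the constraints by order $\mu$, which costs far more than the step gains. A second-order correction (Fletcher, 1982) can repair this when the constraint Jacobian is well conditioned. Near a rank-deficient Jacobian, no short correction need exist.

We place the correction in an auxiliary symmetric matrix $X$, confined to a bounded set by a barrier. Along a suitable arc in $(x,X)$, the lifted objective and constraints are then almost affine. The matrix $X$ may run out of room in some directions. We show that this can stop the predictor only in directions where the KKT matrix is large. In those directions a single accelerator step removes the remaining residual. Under the assumptions stated in the abstract, this gives the exponent $3/2$ for the total work.

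Section 2 describes the method and Section 3 proves the bound. In Section 4 we remove the dimension from the number of evaluations, and in Section 5 we treat problem ($\ell_1$-$\sigma$). Section 6 contains a closer comparison with earlier work.

### 1.1 *Notation*

We write $g=\nabla f$, $J$ for the Jacobian of $c$, $e$ for the vector of ones and $e_i$ for the $i$th coordinate vector of $\mathbb R^m$. We set $N=n+m$ and let $\mathbb S^N$ be the space of symmetric $N\times N$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, so that $|\langle A,B\rangle|\le\|A\|_*\|B\|$. On $\mathcal F=\{x:c(x)>0\}$ we define

$$\psi(x)=f(x)-\mu\sum_{i=1}^m\log c_i(x),\qquad \Gamma(x)=1+\sum_{i=1}^m\frac{\mu}{c_i(x)}.$$

An *evaluation* returns $f$, $c$ and their first two derivatives at one point. Operations are counted in real arithmetic with square roots.

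## 2. Algorithm

We say that the problem is *$L$-smooth* on a ball if, for all $x,x'$ in the ball, all $i$ and all $F\in\{f,c_1,\dots,c_m\}$,

$$\|\nabla c_i(x)\|\le L,\qquad \|\nabla^2F(x)\|\le L,\qquad \|\nabla^2F(x)-\nabla^2F(x')\|\le L\|x-x'\|.$$

ASSUMPTION 2.1 A point $x_0\in\mathcal F$ is given, and $\psi\ge\psi_{\rm low}>-\infty$ on $\mathcal F$. The problem is $L$-smooth on the closed unit ball about each point of $\mathcal F$. The constant $L$ is known, and $0<\mu\le L/100$.

Suitable $L$ and $\psi_{\rm low}$ exist, for example, when $\mathcal F$ is bounded and the second derivatives are locally Lipschitz. We fix

$$\nu=\frac{\mu}{200},\qquad \beta=\sqrt{\frac{\nu}{(n+2)L}},\qquad \tau=16\nu\beta. \tag{2.1}$$

Thus $\beta$ is of order $\mu^{1/2}$ and $\tau$ is of order $\mu^{3/2}$. The condition $\mu\le L/100$ gives

$$\beta\le\tfrac1{200},\qquad \sqrt{\tau/\mu}\le\tfrac1{50},\qquad \beta\sqrt{\tau\mu}\le\tfrac14\tau. \tag{2.2}$$

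**The lifted problem.** The state of the method is $w=(x,X,\Delta)$, where $X\in\mathbb S^N$ and $\Delta\in(0,\beta]$ is a length scale. Put

$$\omega=(n+2)L\beta\Delta=\nu\Delta/\beta$$

and define, for $1\le i\le m$,

$$K_0(x,\Delta)=\begin{pmatrix}\Delta^2\nabla^2f(x)&0\\0&0\end{pmatrix},\qquad
K_i(x,\Delta)=\begin{pmatrix}\Delta^2\nabla^2c_i(x)&\beta\Delta\nabla c_i(x)e_i^{\rm T}\\ \beta\Delta e_i\nabla c_i(x)^{\rm T}&0\end{pmatrix}.$$

The lifted objective and constraints are

$$\hat f(w)=f(x)+\tfrac12\langle K_0,X\rangle+2\omega,\qquad \hat c_i(w)=c_i(x)+\tfrac12\langle K_i,X\rangle-2\omega,$$

and the merit function is

$$\Phi(w)=\hat f(w)-\mu\sum_{i=1}^m\log\hat c_i(w)-\nu\log\frac\Delta\beta-\tau\log\det(I-X^2). \tag{2.3}$$

A state is *admissible* if $x\in\mathcal F$, $\|X\|<1$, $0<\Delta\le\beta$ and $\hat c(w)>0$. It is *balanced* if in addition

$$\frac{\beta}{4\Gamma(x)}\le\Delta\le\frac{\beta}{\Gamma(x)},\qquad\text{or equivalently}\qquad \tfrac14\nu\le\omega\Gamma(x)\le\nu. \tag{2.4}$$

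To *balance* a state is to replace $\Delta$ by the nearest point of this interval.

**The predictor step.** Let $w$ be balanced. The unknowns are $p=(u,\zeta)\in\mathbb R^n\times\mathbb R^m$ and $U\in\mathbb S^N$. We use the following linear functions of them:

$$d_0=\Delta g^{\rm T}u+\tfrac12\langle K_0,U\rangle,\qquad d_i=\Delta\nabla c_i^{\rm T}u+\tfrac12\langle K_i,U\rangle,$$

$$E_\pm=(I\pm X)^{-1/2}U(I\pm X)^{-1/2},\qquad b=(I+X)^{-1/2}p.$$

Define a linear form and a norm by

$$\ell(p,U)=d_0-\mu\sum_{i=1}^m\frac{d_i}{\hat c_i}-\tau\operatorname{tr}(E_+-E_-),$$

$$\|(p,U)\|_w^2=\frac\mu\tau\sum_{i=1}^m\Big(\frac{d_i}{\hat c_i}\Big)^2+\|E_+\|_F^2+\|E_-\|_F^2+2\|b\|^2. \tag{2.5}$$

The predictor step solves the unconstrained, strictly convex quadratic program

$$\underset{p\in\mathbb R^N,\ U\in\mathbb S^N}{\text{minimize}}\quad \ell(p,U)+\tfrac12\tau\|(p,U)\|_w^2. \tag{2.6}$$

At its solution we set

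$$\lambda=\|(p,U)\|_w,\qquad y_i^{\rm P}=\frac{\mu}{\hat c_i}\Big(1-\frac{d_i}{\hat c_i}\Big). \tag{2.7}$$

Optimality gives $\ell(p,U)=-\tau\lambda^2$.

To relate this to a conventional predictor, put $s=\Delta u$ and minimize over $\zeta$. The term $\tau\|b\|^2$ becomes $\frac12s^{\rm T}Bs$ with $B=2\tau\Delta^{-2}(I+X_{11})^{-1}$, where $X_{11}$ is the leading $n\times n$ block of $X$. The positive-definite model matrix is therefore itself a variable of the merit function.

**The accelerator step.** With $Y=\operatorname{diag}(y^{\rm P})$ and $H=\nabla_{xx}\mathcal L(x,y^{\rm P})$, let

$$K=K_0-\sum_{i=1}^my_i^{\rm P}K_i=\begin{pmatrix}\Delta^2H&-\beta\Delta J^{\rm T}Y\\-\beta\Delta YJ&0\end{pmatrix},\qquad \gamma=\begin{pmatrix}\Delta\nabla_x\mathcal L(x,y^{\rm P})\\0\end{pmatrix}.$$

The equation $Kq=-\gamma$ is a scaled KKT system of an equality-constrained quadratic program. The accelerator step $q=(u^{\rm A},\zeta^{\rm A})$ is its Levenberg–Marquardt solution, defined by

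$$\underset{q\in\mathbb R^N}{\text{minimize}}\quad\|\gamma+Kq\|^2+20\tau^2\|q\|^2. \tag{2.8}$$

ALGORITHM 2.2 (Lifted predictor method).

Input $x_0$, $\mu$ and $L$. Set $X_0=0$ and $\Delta_0=\beta/\Gamma(x_0)$. For $k=0,1,\dots$:

1. Solve (2.6) at $w_k$ for $p_k=(u_k,\zeta_k)$ and $U_k$. Compute $\lambda_k$ and $y_k^{\rm P}$ from (2.7).
2. If $\lambda_k\le\frac12$, solve (2.8) and **return**
$$x^*=x_k+\Delta_ku^{\rm A},\qquad y^*=y_k^{\rm P}+\beta Y\zeta^{\rm A}.$$
3. Otherwise set $\alpha_k=1/(8\lambda_k)$ and
$$x_{k+1}=x_k+\alpha_k\Delta_ku_k,\qquad X_{k+1}=X_k+\alpha_kU_k-\alpha_k^2p_kp_k^{\rm T}.$$
4. Balance $(x_{k+1},X_{k+1},\Delta_k)$ to obtain $w_{k+1}$.

The rank-one term in Step 3 is the second-order correction. It does not involve an inverse of the Jacobian.

## 3. Convergence properties

The lemmas of this section assume (2.1), $\mu\le L/100$, and only the local smoothness that they state. We first bound the matrices $K_i$.

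LEMMA 3.1 Suppose that the problem is $L$-smooth on a ball containing $x$ and $x'$, and let $0<\Delta\le\beta$. Then $L\Delta^2\le L\beta\Delta\le\omega$ and, for $0\le i\le m$,

$$\|K_i(x,\Delta)\|_*\le\omega,\qquad \|\Delta\,\partial_\Delta K_i(x,\Delta)\|_*\le2\omega,\qquad \|K_i(x,\Delta)-K_i(x',\Delta)\|_*\le\omega\|x-x'\|.$$

*Proof.* The scalar inequalities follow from the definition of $\omega$. The diagonal block of $K_i$ has nuclear norm at most $nL\Delta^2$. The off-diagonal part, when present, has nuclear norm $2\beta\Delta\|\nabla c_i\|\le2L\beta\Delta$. The sum is at most $\omega$. The operator $\Delta\,\partial_\Delta$ doubles the first part and preserves the second. The last bound follows in the same way as the first, because $\nabla c_i$ and the Hessians are $L$-Lipschitz on the ball. □

The next result shows that the length scale can follow the multipliers at no cost, however large they become.

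LEMMA 3.2 Let $w=(x,X,\Delta)$ be admissible, and let the problem be $L$-smooth on a ball containing $x$. Then:

(i) $\Phi(w)\ge\psi(x)$;

(ii) if $w$ is balanced, then $\omega\le c_i/200$ and $0.98c_i\le\hat c_i\le c_i$ for all $i$;

(iii) balancing $w$ produces a balanced state and does not increase $\Phi$.

*Proof.* Fix $x$ and $X$. Regard $a_0=\hat f-f$ and $a_i=c_i-\hat c_i$ as functions of $\Delta\in(0,\beta]$. Lemma 3.1 and $\|X\|<1$ give

$$\tfrac32\omega\le a_i\le\tfrac52\omega,\qquad \omega\le\Delta\,\partial_\Delta a_i\le3\omega\qquad(0\le i\le m). \tag{3.1}$$

The last two terms of (2.3) are non-negative, so (i) follows.

Whenever $\Delta\le\beta/\Gamma$ we have $\omega\mu/c_i\le\omega\Gamma\le\nu$. Hence $\omega\le c_i/200$, and (3.1) gives $0.98c_i\le\hat c_i\le c_i$. This proves (ii). It also shows that increasing $\Delta$ to $\beta/(4\Gamma)$ preserves admissibility. Decreasing $\Delta$ preserves admissibility because each $a_i$ is increasing.

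Finally,

$$\Delta\,\partial_\Delta\Phi=\Delta\,\partial_\Delta a_0+\sum_{i=1}^m\frac\mu{\hat c_i}\,\Delta\,\partial_\Delta a_i-\nu.$$

For $\Delta\ge\beta/\Gamma$ this is at least $\omega\Gamma-\nu\ge0$. For $\Delta\le\beta/(4\Gamma)$ it is at most $3\omega\Gamma/0.98-\nu<0$. This proves (iii). □

We now estimate the progress made by the predictor.

LEMMA 3.3 Let $w_k$ be balanced, and let the problem be $L$-smooth on the ball of radius $\beta$ about $x_k$. If $\lambda_k>\frac12$, then $w_{k+1}$ is well defined and balanced, $\|x_{k+1}-x_k\|\le\beta/8$, and

$$\Phi(w_{k+1})\le\Phi(w_k)-\tau/64.$$

*Proof.* Drop the index $k$ and put $t=\frac18$. In this proof $(p,U)$ denotes the scaled step $\alpha_k(p_k,U_k)$, so that

$$\|(p,U)\|_w=t,\qquad \ell(p,U)=-\tau\lambda t\le-\tau/16.$$

Let $s=\Delta u$, $X^+=X+U-pp^{\rm T}$ and $w^+=(x+s,X^+,\Delta)$. By Lemma 3.2(iii), it suffices to prove that $w^+$ is admissible and achieves the stated decrease.

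We have $\|p\|^2\le2\|b\|^2\le t^2$, so $\|s\|\le\Delta t\le\beta/8$. Also $-t(I\pm X)\preceq U\preceq t(I\pm X)$. Averaging over the two signs gives $\|U\|\le t$.

*The matrix barrier.* Observe that

$$I+X^+=(I+X)^{1/2}(I+E_+-bb^{\rm T})(I+X)^{1/2},$$

$$I-X^+\succeq(I-X)^{1/2}(I-E_-)(I-X)^{1/2}.$$

Both $E_+-bb^{\rm T}$ and $E_-$ have norm less than $\frac12$, so $\|X^+\|<1$. We apply

$$-\log(1+z)\le-z+z^2\qquad(|z|\le\tfrac12) \tag{3.2}$$

to their eigenvalues. It follows that $-\log\det(I-X^2)$ increases by at most

$$\begin{aligned}&-\operatorname{tr}(E_+-E_-)+\|b\|^2+\|E_+-bb^{\rm T}\|_F^2+\|E_-\|_F^2\\ &\qquad\le-\operatorname{tr}(E_+-E_-)+2\|E_+\|_F^2+\|E_-\|_F^2+2\|b\|^2.\end{aligned} \tag{3.3}$$

*The lifted functions.* Write $\hat f(w^+)=\hat f+d_0+r_0$ and $\hat c_i(w^+)=\hat c_i+d_i+r_i$. For $i\ge1$,

$$\tfrac12p^{\rm T}K_ip=\tfrac12s^{\rm T}\nabla^2c_i\,s+\beta\zeta_i\nabla c_i^{\rm T}s,$$

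and therefore

$$\begin{aligned}r_i={}&\Big[c_i(x+s)-c_i-\nabla c_i^{\rm T}s-\tfrac12s^{\rm T}\nabla^2c_i\,s\Big]\\&+\tfrac12\big\langle K_i(x+s,\Delta)-K_i(x,\Delta),X^+\big\rangle-\beta\zeta_i\nabla c_i^{\rm T}s.\end{aligned}$$

By Taylor's theorem and Lemma 3.1, the first two terms are at most $\omega\beta t^3/6$ and $\omega\beta t/2$ in absolute value. The definition of $d_i$ gives $|\nabla c_i^{\rm T}s|\le|d_i|+\omega t/2$. The expression for $r_0$ is analogous, without the last term. Since $|\zeta_i|\le t$, we obtain

$$|r_0|\le0.6\,\omega\beta t,\qquad |r_i|\le0.6\,\omega\beta t+\beta|\zeta_i||d_i|.$$

Lemma 3.2(ii), the Cauchy–Schwarz inequality, (2.2) and (2.4) now give

$$\mathcal E\overset{\rm def}{=}|r_0|+\mu\sum_{i=1}^m\frac{|r_i|}{\hat c_i}\le\frac{0.6}{0.98}\,\omega\Gamma\beta t+\beta t^2\sqrt{\tau\mu}\le\frac{0.62\,\tau}{128}+\frac\tau{256}\le\frac\tau{100}. \tag{3.4}$$

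In particular $|r_i|/\hat c_i\le\frac14$. Also $|d_i|/\hat c_i\le t\sqrt{\tau/\mu}\le\frac14$. Hence $\hat c(w^+)>0$. Lemma 3.1 at $x+s$ gives $c(x+s)\ge\hat c(w^+)$, so $w^+$ is admissible.

*The decrease.* By (3.2),

$$-\log\frac{\hat c_i(w^+)}{\hat c_i}\le-\frac{d_i}{\hat c_i}+2\Big(\frac{d_i}{\hat c_i}\Big)^2+\frac32\,\frac{|r_i|}{\hat c_i}.$$

Combining this with (3.3), (3.4) and (2.5), we conclude that

$$\Phi(w^+)-\Phi(w)\le\ell(p,U)+2\tau t^2+\tfrac32\mathcal E\le\Big(-\frac1{16}+\frac1{32}+\frac3{200}\Big)\tau\le-\frac\tau{64}.\qquad\square$$

A small value of $\lambda$ does not by itself imply a small residual, because $I+X$ may be nearly singular. The following inequality deals with this. It is the central step of the analysis.

LEMMA 3.4 Let $X,E_+,E_-\in\mathbb S^N$ satisfy $\|X\|<1$ and $\|E_\pm\|\le\frac12$, and let

$$\bar K=(I+X)^{-1/2}(I-E_+)(I+X)^{-1/2}-(I-X)^{-1/2}(I+E_-)(I-X)^{-1/2}. \tag{3.5}$$

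Then $(I+X)^{-1}\preceq\bar K^2+5I$.

*Proof.* Let $W=(I+X)^{-1}+(I-X)^{-1}$. Then

$$-X\big[(I+X)^{-1}-(I-X)^{-1}\big]=W-2I.$$

For $v\in\mathbb R^N$ put $v_\pm=(I\pm X)^{-1/2}v$, so that $\|v_+\|^2+\|v_-\|^2=v^{\rm T}Wv$. Since $X$ commutes with $(I\pm X)^{-1/2}$,

$$-v^{\rm T}X\bar Kv=v^{\rm T}Wv-2\|v\|^2+v_+^{\rm T}XE_+v_++v_-^{\rm T}XE_-v_-\ge\tfrac12v^{\rm T}Wv-2\|v\|^2.$$

The left-hand side is at most $\|v\|\|\bar Kv\|$. Hence

$$v^{\rm T}(I+X)^{-1}v\le v^{\rm T}Wv\le4\|v\|^2+2\|v\|\|\bar Kv\|\le5\|v\|^2+\|\bar Kv\|^2.\qquad\square$$

The optimality conditions of the predictor identify $\bar K$ with a multiple of the KKT matrix. This is why one accelerator step suffices.

LEMMA 3.5 Let $w_k$ be balanced, and let the problem be $L$-smooth on the ball of radius $\beta$ about $x_k$. If $\lambda_k\le\frac12$, then the pair returned in Step 2 satisfies $y^*>0$, $c(x^*)>0$ and

$$|y_i^*c_i(x^*)-\mu|\le\tfrac14\mu\ \ (1\le i\le m),\qquad \|\nabla_x\mathcal L(x^*,y^*)\|\le\tfrac23\mu(1+\|y^*\|_1).$$

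Moreover, $\|x^*-x_k\|\le\Delta_k$ and $1+\|y^*\|_1\le1.05\,\Gamma(x_k)$.

*Proof.* Drop the index $k$. Let $(p,U)$ solve (2.6) and write $y=y^{\rm P}$. By (2.2) and (2.5), $|d_i|/\hat c_i\le0.01$. Lemma 3.2(ii) then gives

$$0.99\mu\le y_ic_i\le1.04\mu,\qquad 0.99\,\Gamma\le1+\|y\|_1\le1.04\,\Gamma. \tag{3.6}$$

Stationarity of (2.6) with respect to $U$ and $p$ reads

$$\tfrac12K-\tau\big[(I+X)^{-1}-(I-X)^{-1}\big]+\tau\sum_\pm(I\pm X)^{-1}U(I\pm X)^{-1}=0,$$

$$\gamma+2\tau(I+X)^{-1}p=0.$$

The first equation says that $K=2\tau\bar K$, with $\bar K$ as in (3.5) and $\|E_\pm\|\le\lambda\le\frac12$. Inverting the inequality of Lemma 3.4 gives $(\bar K^2+5I)^{-1}\preceq I+X$. Since $K$ is symmetric, the optimal value of (2.8) is

$$20\tau^2\gamma^{\rm T}(K^2+20\tau^2I)^{-1}\gamma=5\gamma^{\rm T}(\bar K^2+5I)^{-1}\gamma\le5\gamma^{\rm T}(I+X)\gamma=20\tau^2\|b\|^2\le\tfrac52\tau^2.$$

Here we used the second stationarity equation and $2\|b\|^2\le\lambda^2\le\frac14$. Consequently $\|q\|\le1$ and $\|\gamma+Kq\|\le2\tau$.

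Put $s=\Delta u^{\rm A}$, so that $\|s\|\le\Delta$. The two blocks of $\gamma+Kq$, together with (2.1) and (2.4), give

$$\|\nabla_x\mathcal L(x,y)+Hs-\beta J^{\rm T}Y\zeta^{\rm A}\|\le\frac{2\tau}\Delta\le0.64\,\mu\Gamma,\qquad \|YJs\|\le\frac{2\tau}\beta=0.16\,\mu. \tag{3.7}$$

Also $y_i^*=y_i(1+\beta\zeta_i^{\rm A})$ with $|\beta\zeta_i^{\rm A}|\le0.005$. Thus $y^*>0$ and

$$0.98\,\Gamma\le1+\|y^*\|_1\le1.05\,\Gamma. \tag{3.8}$$

By Taylor's theorem, (3.6), (3.7) and $L\Delta^2\le\omega\le c_i/200$,

$$y_i|c_i(x+s)-c_i|\le0.16\mu+\tfrac12y_i\omega\le0.17\mu.$$

Hence $y_ic_i(x^*)\in[0.82\mu,1.21\mu]$. It follows that $c(x^*)>0$ and $|y_i^*c_i(x^*)-\mu|\le\mu/4$.

Finally,

$$\nabla_x\mathcal L(x^*,y^*)=\nabla_x\mathcal L(x+s,y)-\beta J(x+s)^{\rm T}Y\zeta^{\rm A}.$$

This differs from the first vector in (3.7) by at most

$$\tfrac12L(1+\|y\|_1)\|s\|^2+\beta L\|y\|_1\|s\|\le\tfrac32(1.04)\,\omega\Gamma\le0.01\mu.$$

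Its norm is therefore at most $0.65\mu\Gamma$, and (3.8) completes the proof. □

We can now state the main result. Let

$$D=\psi(x_0)-\psi_{\rm low}+\mu\big(1+\log\Gamma(x_0)\big).$$

For fixed $x_0$ and bounded $\mathcal F$, we may choose $\psi_{\rm low}$ so that $D$ stays bounded as $\mu\to0$.

THEOREM 3.6 Under Assumption 2.1, all iterates of Algorithm 2.2 are strictly feasible, and the algorithm returns a pair satisfying (1.1) after at most

$$1+12000\,\sqrt{(n+2)L}\;D\,\mu^{-3/2}$$

iterations. Each iteration uses one evaluation and solves one positive-definite linear system, and the last solves one further such system. The number of operations per iteration is bounded by a polynomial in $n+m$ alone.

*Proof.* At $w_0$ we have $X=0$ and $\omega\Gamma(x_0)=\nu$. Hence $2\omega/c_i(x_0)\le0.01$ and $w_0$ is balanced. Furthermore,

$$\Phi(w_0)-\psi(x_0)=2\omega-\mu\sum_{i=1}^m\log\Big(1-\frac{2\omega}{c_i(x_0)}\Big)+\nu\log\Gamma(x_0)\le3\nu+\nu\log\Gamma(x_0). \tag{3.9}$$

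Thus $\Phi(w_0)\le\psi_{\rm low}+D$. By Lemmas 3.2(i) and 3.3, after $k$ steps the state is balanced and

$$\psi_{\rm low}\le\Phi(w_k)\le\Phi(w_0)-k\tau/64.$$

Therefore

$$k\le\frac{64D}\tau=4\cdot200^{3/2}\sqrt{(n+2)L}\;D\,\mu^{-3/2},$$

and $4\cdot200^{3/2}<12000$. Lemma 3.5 shows that the output satisfies (1.1).

Problems (2.6) and (2.8) are positive-definite linear systems of orders $N+N(N+1)/2$ and $N$. The traces and squared norms in (2.6) can be written in terms of $(I\pm X)^{-1}$, so no matrix square roots are needed. Gaussian elimination therefore gives $O(N^6)$ operations per iteration. □

The crude count $O(N^6)$ ignores structure. In an eigenbasis of $X$, the Hessian of (2.6) is a diagonal matrix plus a matrix of rank at most $m$. Given that basis, the Sherman–Morrison–Woodbury formula solves (2.6) in $O((m+1)N^3)$ operations.

## 4. Re-use of evaluations

The steps of Algorithm 2.2 have length $O(\sqrt{\mu/n})$, whereas Taylor models remain accurate enough over distances of order $\sqrt\mu$. One evaluation can therefore serve about $\sqrt n$ steps.

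Throughout this section, $\beta$, $\tau$ and $\omega$ are defined with $3L$ in place of $L$. Put

$$\kappa=\big\lceil\sqrt{n+2}\,\big\rceil,\qquad R=\sqrt{\nu/(3L)},$$

so that $\beta\le R\le\kappa\beta\le2R\le0.01$. Given a centre $\bar x\in\mathcal F$, let $TF$ denote the second-order Taylor polynomial of a function $F$ at $\bar x$. Define the *model problem* by

$$f^{\rm M}(x)=Tf(x)+\tfrac13L\|x-\bar x\|^3,\qquad c_i^{\rm M}(x)=Tc_i(x)-\tfrac13L\|x-\bar x\|^3.$$

A superscript M marks quantities formed from these functions.

The Hessian of $\frac13\|s\|^3$ has norm $2\|s\|$ and is 2-Lipschitz. Hence the model problem is $3L$-smooth on the unit ball about $\bar x$. At distance $h\le1$ from $\bar x$,

$$\tfrac16Lh^3\le f^{\rm M}-f\le\tfrac12Lh^3,\qquad \tfrac16Lh^3\le c_i-c_i^{\rm M}\le\tfrac12Lh^3. \tag{4.1}$$

The corresponding gradients differ by at most $\frac32Lh^2$, and the Hessians by at most $3Lh$.

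ALGORITHM 4.1 Start from $w_0$ as in Algorithm 2.2, and repeat the following cycle.

1. Form the model problem centred at the current point $\bar x$, keeping $X$ and $\Delta$.
2. Apply iterations of Algorithm 2.2 to the model problem. If a pair is returned, **return** it. Otherwise stop iterating as soon as $\kappa$ steps have been taken or $\Gamma^{\rm M}(x)L\|x-\bar x\|^3\ge\mu/20$.
3. Evaluate the true functions at $x$, and balance the state for the true problem.

THEOREM 4.2 Under Assumption 2.1, Algorithm 4.1 returns a pair satisfying (1.1) after at most

$$1+40000\,\sqrt L\;D\,\mu^{-3/2}$$

evaluations. After each evaluation it solves at most $\lceil\sqrt{n+2}\,\rceil+1$ linear systems of the forms (2.6) and (2.8).

*Proof.* The two problems agree to second order at $\bar x$. Each cycle therefore starts from a state that is balanced for both, with $\Phi^{\rm M}=\Phi$. After $k\le\kappa$ steps the distance $h=\|x-\bar x\|$ is at most $k\beta/8\le R/4$. Lemmas 3.3 and 3.5 thus apply to the model problem throughout the cycle. We consider the two ways in which a cycle may end.

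*Case 1: a pair is returned.* At the last iterate we have $\Gamma^{\rm M}Lh^3<\mu/20$ and $\Gamma^{\rm M}L\Delta^3\le\Gamma^{\rm M}\omega\le\nu$. Also $\|x^*-\bar x\|\le h+\Delta\le2R$. By (4.1) and Lemma 3.5,

$$0\le y_i^*\big(c_i(x^*)-c_i^{\rm M}(x^*)\big)\le1.05\,\Gamma^{\rm M}\cdot2L(h^3+\Delta^3)\le\tfrac14\mu.$$

The gradients of the two Lagrangians at $(x^*,y^*)$ differ by at most

$$\tfrac32L(2R)^2(1+\|y^*\|_1)=0.01\mu(1+\|y^*\|_1).$$

Adding these errors to the bounds of Lemma 3.5 gives (1.1).

*Case 2: Step 3 is reached after $k$ steps, at a state $w$.* The derivative estimates above give

$$\|K_i-K_i^{\rm M}\|_*\le3nLh\Delta^2+3Lh^2\beta\Delta\le\omega h.$$

Together with (4.1), this implies that $\hat f\le\hat f^{\rm M}-\frac16Lh^3+\frac12\omega h$ and

$$\hat c_i\ge\hat c_i^{\rm M}+\tfrac16Lh^3-\tfrac12\omega h\ge\hat c_i^{\rm M}\Big(1+\frac{Lh^3}{6\hat c_i^{\rm M}}\Big)\Big(1-\frac{\omega h}{2\hat c_i^{\rm M}}\Big).$$

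By Lemma 3.2(ii), the last factor is at least $0.99$. Hence $w$ is admissible for the true problem. In passing from $\Phi^{\rm M}$ to $\Phi$, the terms containing $\omega h$ cost at most

$$\tfrac12\omega h-\mu\sum_{i=1}^m\log\Big(1-\frac{\omega h}{2\hat c_i^{\rm M}}\Big)\le\omega\Gamma^{\rm M}h\le\nu h\le\frac{k\tau}{128}.$$

The terms containing $h^3$ gain at least

$$\tfrac16Lh^3+\mu\sum_{i=1}^m\log\Big(1+\frac{Lh^3}{6c_i^{\rm M}}\Big)\ge\mu\log\Big(1+\frac{\Gamma^{\rm M}Lh^3}{6\mu}\Big).$$

The $k$ steps reduced $\Phi^{\rm M}$ by at least $k\tau/64$, and balancing does not increase $\Phi$. The whole cycle therefore reduces $\Phi$ by at least

$$\frac{k\tau}{128}+\mu\log\Big(1+\frac{\Gamma^{\rm M}Lh^3}{6\mu}\Big).$$

If $k=\kappa$, the first term is $\kappa\nu\beta/8\ge\nu R/8$. Otherwise the second term is at least $\mu\log(1+\frac1{120})\ge\nu\ge\nu R/8$.

By (3.9) and Lemma 3.2(i), Case 2 occurs at most

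$$\frac{8D}{\nu R}=8\sqrt3\cdot200^{3/2}\sqrt L\;D\,\mu^{-3/2}$$

times. The numerical factor is less than $40000$, and each cycle uses one evaluation. □

This evaluation bound is optimal up to a constant factor. For $m=0$, condition (1.1) reads $\|\nabla f(x)\|\le\mu$. Carmon *et al.* (2020) show that every algorithm, even a randomized one with access to all derivatives, needs $\Omega(G\sqrt L\,\mu^{-3/2})$ evaluations to achieve this for some high-dimensional $f$ with $L$-Lipschitz Hessian and $f(x_0)-\inf f\le G$. Their functions have Hessians of norm $O(\sqrt{L\mu})$, so they satisfy Assumption 2.1 when $\mu/L$ is small.

## 5. The $\ell_1$-penalty function

Problem ($\ell_1$-$\sigma$) needs no feasible starting point. It also covers equality constraints, written as pairs of inequalities. We use the standard criticality measure

$$\chi(x)=\phi(x)-\min_{\|s\|\le1}\big\{f(x)+g(x)^{\rm T}s+\sigma\|[c(x)+J(x)s]^-\|_1\big\}.$$

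Cartis *et al.* (2011) reach $\chi\le\varepsilon$ with $O(\varepsilon^{-2})$ convex subproblems. We apply Algorithm 2.2 to the elastic form

$$\underset{x,\,v}{\text{minimize}}\ \ f(x)+\sigma e^{\rm T}v\quad\text{subject to}\quad c(x)+v\ge0,\quad v\ge0. \tag{5.1}$$

THEOREM 5.1 Let $x_0\in\mathbb R^n$, and suppose that $\phi\ge\phi_{\rm low}>-\infty$. Suppose also that (NP) is $L$-smooth, with $|c_i|\le L$ for all $i$, on the closed unit ball about each point of

$$\mathcal S=\{x:\phi(x)\le\phi(x_0)+\sigma m+1\}.$$

Let $\theta=\frac32m+2(1+\sigma m)(1+2\sqrt mL)$. Apply Algorithm 2.2 to (5.1) from $(x_0,\,e-[c(x_0)]^-)$, with $\mu=\varepsilon/\theta$ and smoothness constant $L+1$. For all sufficiently small $\varepsilon>0$, it returns a point with $\chi(x^*)\le\varepsilon$ after at most

$$1+12000\sqrt{(n+m+2)(L+1)}\;\big(\phi(x_0)-\phi_{\rm low}+\sigma m+1\big)\,(\theta/\varepsilon)^{3/2}$$

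iterations.

Suitable $L$ and $\phi_{\rm low}$ exist whenever $\mathcal S$ is bounded and the second derivatives are locally Lipschitz.

*Proof.* Take $\varepsilon$ small enough that

$$\mu\le\frac{L+1}{100},\qquad 2\mu\le\sigma,\qquad 2\sqrt m\,\mu\le1,\qquad \mu\big(mL+1+\log(1+2m\mu)\big)\le1.$$

Problem (5.1) is $(L+1)$-smooth on the unit ball about any $(x,v)$ with $x\in\mathcal S$. Its constraints are at least one at the starting point, so (3.9) gives

$$\Phi(w_0)\le\phi(x_0)+\sigma m+\mu\big(1+\log(1+2m\mu)\big).$$

Let $(x,v)$ be strictly feasible with all $|c_i(x)|\le L$, and put $t_i=\min(v_i,c_i+v_i)>0$. Using $\log a\le a$, we find that the barrier function of (5.1) satisfies

$$\psi(x,v)=\phi(x)+\sum_{i=1}^m\big[\sigma t_i-\mu\log t_i-\mu\log(t_i+|c_i|)\big]\ge\phi(x)-m\mu L.$$

Each step has length less than one. Lemmas 3.2(i) and 3.3 therefore show by induction that $x_k\in\mathcal S$ and

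$$\phi(x_k)\le\phi(x_0)+\sigma m+1-k\tau/64.$$

The iteration bound follows as in Theorem 3.6.

Let $(x,v)$ be the returned point, with multipliers $y$ and $z$ for the two groups of constraints. By Lemma 3.5, these satisfy (1.1) for (5.1), and $x$ lies within distance one of $\mathcal S$. Put $\rho=\sigma e-y-z$ and $M=1+\|y\|_1+\|z\|_1$. Then

$$\|g-J^{\rm T}y\|\le\mu M,\qquad \|\rho\|\le\mu M.$$

Hence $M\le1+\sigma m+\sqrt m\,\mu M$, and so $M\le2(1+\sigma m)$.

Let $\bar y=\min(y,\sigma e)$, for which $\|y-\bar y\|\le\|\rho\|$. Since $\sigma\|[a]^-\|_1\ge-\bar y^{\rm T}a$ for every $a\in\mathbb R^m$,

$$\chi(x)\le\|g-J^{\rm T}\bar y\|+\sum_{i=1}^m\big(\sigma|[c_i]^-|+\bar y_ic_i\big).$$

The first term is at most $\mu M(1+\sqrt mL)$. If $c_i\ge0$, the $i$th summand is at most $y_i(c_i+v_i)\le\frac32\mu$. If $c_i<0$, then $|c_i|<v_i$ and the summand is

$$(\sigma-\bar y_i)|c_i|\le(z_i+|\rho_i|)|c_i|\le\tfrac32\mu+L|\rho_i|.$$

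Altogether, $\chi(x)\le\frac32m\mu+\mu M(1+2\sqrt mL)\le\theta\mu=\varepsilon$. □

## 6. Conclusions and future work

Under Assumption 2.1, nonconvex and degenerate inequality constraints do not worsen the exponent of the work needed to reach approximate first-order stationarity in the sense of (1.1). Convex predictor steps followed by one accelerator step attain the exponent $3/2$, and every subproblem is a positive-definite linear system.

The closest result is that of Hinder & Ye (2024), who also follow a logarithmic barrier from a strictly feasible point without a constraint qualification. We lower their exponent from $7/4$ to $3/2$, both for evaluations and for arithmetic, but their method keeps several advantages. It achieves the sharper residual bound $\mu\sqrt{1+\|y\|_1}$, which is equivalent to ours up to a constant only when the multipliers are bounded. It also delivers an approximate second-order condition and needs smoothness only on the feasible set. Finally, its subproblems have order $n$ and use only the Hessian of the Lagrangian. Ours are larger and use the individual constraint Hessians, and their number carries a factor $\sqrt n$.

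A recent preprint (arXiv:2612.12556) transfers unconstrained rates to inequality-constrained problems through local reformulations built from a factorization of part of the constraint Jacobian. As far as we can tell, that approach relies on regularity of the Jacobian, which we do not assume.

Several of our ingredients have earlier sources.

- The division into predictor and accelerator is that of Gould & Robinson (2010, 2012).
- Replacing an outer product by a matrix variable goes back to Shor (1987). It is used in sequential form by Madani *et al.* (2020).
- The local norm and damped step follow Nesterov & Nemirovskii (1994).
- Shrinking the length scale as the multipliers grow follows Hinder & Ye (2024).
- Section 4 combines the cubic bounds of Nesterov & Polyak (2006) with a re-use of derivatives similar in spirit to Doikov *et al.* (2023).

What we believe to be new is the pairing of a bounded matrix variable with the whole KKT matrix, together with Lemma 3.4, which turns a stalled predictor into a successful accelerator step.

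We have made no numerical tests, and the constants were chosen to keep the proofs short. It remains open whether the factor $\sqrt n$ can be removed from the number of linear systems, and whether the Hessian of the Lagrangian alone suffices. We also do not know whether the sharper residual scaling and the second-order guarantee of Hinder and Ye can be obtained at the same rate.
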